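\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,margin=1in]{geometry}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{result}{Result}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{note}{Note}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Real}{Re}
\allowdisplaybreaks

\begin{document}

\title{Correlated Random Coefficient Panels\\ with Unrestricted Responses to the Instrument}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a short linear panel in which slopes vary across units and regressors are correlated with the time-varying disturbances. Control function methods for this model recover the first-stage shock from the data, which limits the heterogeneity the first stage can have. We let each unit have its own unrestricted response to the instruments, arbitrarily related to its slopes and to the instruments themselves. The first-stage shock is additive and independent, and serial dependence is unrestricted. In general neither the shock nor its distribution is identified. We prove that the average partial effect is nevertheless identified, and that under full independence so is the whole distribution of the slopes. With one regressor, three periods and a three-valued instrument suffice, and neither number can be lowered in general. The proof reduces the problem to one linear instrumental variable regression at each Fourier frequency. It yields a $\sqrt n$ asymptotically normal estimator of trimmed average effects with no first-stage estimate, bandwidth or sieve.
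\end{abstract}

\section{Introduction}\label{sec:intro}

In a correlated random coefficient (CRC) panel model, each unit has its own intercept and slopes,
\begin{equation}\label{eq:model}
y_{it}=x_{it}'\mu_i+\alpha_i+\epsilon_{it},\qquad x_{it}\in\R^d,\quad i\le n,\quad t\le T,
\end{equation}
and nothing is assumed about their relation to the regressors. For fixed $T$ and strictly exogenous regressors, the average partial effect (APE) $\E(\mu_i)$ is well understood (Chamberlain, 1992; Arellano and Bonhomme, 2012; Graham and Powell, 2012). Laage (2024) identified it when $x_{it}$ is correlated with $\epsilon_{it}$. Her instruments $Z_i$ may be correlated with $\mu_i$, but they must deliver a control variable that is an identified function of the data.

That requirement sits poorly with the reason for using a CRC model. Agents who know their own returns will typically react to a change in prices in their own way. The first stage then has several unobservables, and its residual is not a valid control (Imbens, 2007; Kasy, 2011). Laage points out this asymmetry between the two equations and leaves first stages richer than an additive fixed effect as an open problem. In her production example the producer is assumed not to know its own slope.

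This paper treats the first stage
\begin{equation}\label{eq:first}
x_{it}=h_t(Z_i,A_i)+v_{it}.
\end{equation}
The functions $h_t$ are unknown. The fixed effect $A_i$ has any dimension and may contain $(\mu_i,\alpha_i)$. Its joint distribution with $Z_i$ is free, so responses to the instrument need not be linear, monotone or stable over time. The shocks $v_{it}$ are independent of $(Z_i,A_i)$. They carry the endogeneity, and may be related to the disturbances of all periods.

Our main result is that $\E(\mu_i)$ is identified in (\ref{eq:model})--(\ref{eq:first}) with $T\ge d+2$ periods, the number Laage needs when the shocks are recoverable (Result \ref{r:main}). For a scalar regressor with an exponential moment, it is enough that the mean path of regressor changes given $Z_i$ is not confined to a line. If $(v_{it},\epsilon_{it})_{t\le T}$ is fully independent of $(Z_i,A_i,\mu_i)$, the same condition identifies the distribution of $\mu_i$ (Result \ref{r:dist}). The argument never separates the two terms of (\ref{eq:first}). A control function exists in the frequency domain even though no control variable is observed, and its value at each frequency is a coefficient in a linear instrumental variable (IV) regression.

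We then locate the boundary of the result. Identification can fail with two periods, with a binary instrument, or when the shock has a unit-specific scale (Result \ref{r:neg}). A unit-specific scale is nevertheless allowed if the response to a continuous instrument is linear (Result \ref{r:scale}), which covers Cobb--Douglas producers who know their elasticities. Finally, we give a closed-form $\sqrt n$ asymptotically normal estimator (Result \ref{r:clt}). Gaussian shocks are allowed, because the characteristic function of the shock cancels.

Two limitations should be kept in mind. First, our shock is additive and independent of the instruments, while Laage's control variables need be neither. The two models are therefore not nested. Second, our limit theory, like hers, concerns a trimmed average effect. It also needs an integrability condition that is stronger than identification.

\medskip
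\noindent\textit{\textbf{Related literature.}}
The closest paper is Laage (2024). We take from it the plan of eliminating $\mu_i$ within units and then using instrument variation across units to recover what the elimination discarded. Li (2026) allows time-varying slopes and a nonseparable first stage with a fixed effect, but needs an observed sufficient statistic for that effect. Fern\'andez-Val and Lee (2013) allow unrestricted random coefficients in both stages as $T\to\infty$. Arellano and Bonhomme (2016) handle finite-dimensional fixed effects through restrictions on serial dependence and completeness conditions.

In cross sections, control function methods use a scalar first-stage unobservable for each endogenous regressor (Newey, Powell and Vella, 1999; Imbens and Newey, 2009; Masten and Torgovitsky, 2016). Han and Kaido (2024) obtain bounds when the control is known only to lie in a set. Hoderlein, Holzmann and Meister (2017) show that a triangular system with random coefficients is generally not identified. Their positive results, those of Masten (2018), and the dynamic panel results of Tang and Yu (2026) use linear equations and continuous exogenous variables that are independent of the coefficients. Arellano and Bonhomme (2012) and Botosaru and Powell (2026) identify slope distributions in CRC panels with exogenous regressors.

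Some of our devices are borrowed. Characteristic functions weighted by a second variable are standard in work on latent variables (Schennach, 2007; Evdokimov, 2010). Bonhomme and Sauder (2011) cancel a common characteristic function across groups. Regularizing estimated Fourier transforms at the level $n^{-1/2}$ goes back to Neumann (1997), and our integrability condition plays the role of the representer condition in Severini and Tripathi (2012). To our knowledge, the linear restriction (\ref{eq:iv}) below and its consequences are new.

\medskip
Section \ref{sec:model} explains the argument in the simplest case. Section \ref{sec:assn} states and interprets the assumptions. Section \ref{sec:id} contains the identification results and Section \ref{sec:est} the estimator. Proofs are in the Appendix.

\section{Model \& Intuition}\label{sec:model}

Units are i.i.d., and we usually omit the index $i$. Let $m=T-1$. We assume $m\ge d+1$ unless stated otherwise. We write $\ii=\sqrt{-1}$ and $\ip{\tau}{x}=\operatorname{tr}(\tau'x)$. The superscripts $*$ and $+$ denote the conjugate transpose and the Moore--Penrose inverse. A random array $W$ \emph{has an exponential moment} if $\E e^{c\|W\|}<\infty$ for some $c>0$.

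\subsection{First-Differencing}

Let $Y,U\in\R^m$ stack the first differences of $y_{it}$ and $\epsilon_{it}$. Let $X,S,V\in\R^{m\times d}$ stack those of $x_{it}'$, $h_t(Z_i,A_i)'$ and $v_{it}'$. The model becomes
\begin{equation}\label{eq:diff}
Y=X\mu+U,\qquad X=S+V.
\end{equation}
We observe $(Y,X,Z)$, and the distribution of $(Z,S,\mu)$ is unrestricted. A \emph{structure} is a distribution of $(Z,S,V,U,\mu)$. A parameter is \emph{identified} if it has the same value in all structures that satisfy the maintained assumptions and generate the observed distribution.

\subsection{Two-Step Identification}\label{sec:intuition}

Take $d=1$ and $T=3$, and suppose for now that $(V,U)\indep(Z,S)$. For a frequency $\tau$ define
\[
e(\tau)=e^{\ii\ip{\tau}{X}},\qquad \phi_V(\tau)=\E e^{\ii\ip{\tau}{V}},\qquad
\gamma(\tau)=\E\big(Ue^{\ii\ip{\tau}{V}}\big)/\phi_V(\tau).
\]
The weight $e(\tau)$ is a function of $S$ times a function of $V$. Therefore
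\begin{equation}\label{eq:cf}
\E\big(Ue(\tau)\mid Z\big)=\gamma(\tau)\,\E\big(e(\tau)\mid Z\big).
\end{equation}
The function $\gamma$ does not depend on $Z$, and it takes the place of the control function.

\textbf{\textit{Step 1:}} The observed variable $R=X_1Y_2-X_2Y_1$ equals $X_1U_2-X_2U_1$, so it is free of $\mu$. It is a rescaled within-unit residual. The scale matters, because it makes $R$ linear in $X$. Substituting $X=S+V$ and factoring expectations gives
\begin{equation}\label{eq:simple}
\E\Big[\big\{R-c(\tau)-X_1\gamma_2(\tau)+X_2\gamma_1(\tau)\big\}\,e(\tau)\;\Big|\;Z\Big]=0,
\end{equation}
where $c(\tau)$ depends only on the distribution of $(V,U)$. This is a weighted IV regression of $R$ on $(1,X_1,X_2)$. It has three coefficients, and three values of $Z$ will usually determine them.

\textbf{\textit{Step 2:}} Once $\gamma$ is known, (\ref{eq:cf}) gives a Fourier transform that determines $\E(U\mid X,Z)$. Subtracting this from $\E(Y\mid X,Z)$ leaves $X\,\E(\mu\mid X,Z)$, from which the APE follows.

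\section{Empirical Content of the Assumptions}\label{sec:assn}

\subsection{A Latent Control Variable}

\begin{assumption}\label{a:cf}
$V\indep(Z,S)$, and $\E(U\mid Z,S,V)=g(V)$ for some function $g$.
\end{assumption}

The assumption does not involve $(\mu,\alpha)$. It places no restriction on serial dependence, and it allows time effects since $\E(U)$ need not be zero. An exogenous regressor is included in $Z$ and has a zero column in $V$.

If $S$ is a function of $Z$, then $V$ is the first-stage residual up to a constant, as in the specification Laage estimates. Otherwise that residual generally fails as a control. For example, let $S=\pi Z$ and $U=V$, with $\pi\sim\mathcal N(1,1)$, $V\sim\mathcal N(0,I)$ and $Z$ mutually independent. Then $\E(U\mid X,Z)=(I+ZZ')^{-1}(X-Z)$, which is not a function of the residual $X-Z$.

The distribution of $V$ and the function $g$ are generally not identified. Indeed, an additive component of $S$ that is independent of everything else can be moved into $V$ without violating Assumption \ref{a:cf}.

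\subsection{A Polynomial Within Transformation}

With several regressors we eliminate $\mu$ by determinants. Let $x\in\R^{m\times d}$ have columns $x^1,\dots,x^d$. For $J\subset[d]=\{1,\dots,d\}$, let $x^J$ be the exterior product of the columns in $J$, in increasing order, with $x^\emptyset=1$. The coordinates of $x^J$ are the $|J|\times|J|$ minors of those columns. For $\theta=(\theta_J)_{J\subset[d]}$ with $\theta_J\in\bigwedge^{d+1-|J|}\C^m$, define real matrices $D(x)$ and $L$ by
\[
D(x)\theta=\sum_{J\subset[d]}x^J\wedge\theta_J,\qquad L\theta=\theta_{[d]}\in\C^m .
\]
The dependent variable of our regression is
\[
R=X^{[d]}\wedge Y=D(X)L'Y=D(X)L'U,
\]
the vector of minors of order $d+1$ of the matrix $(X,Y)$. The regressors $D(X)$ consist of a constant and the minors of $X$. When $d=1$ we have $D(x)\theta=\theta_\emptyset+x\wedge L\theta$, as in (\ref{eq:simple}).

\begin{assumption}\label{a:mom}
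$\E\|S\|^{2d}$, $\E\|V\|^{2d}$, $\E\|U\|^2$ and $\E\|\mu\|$ are finite.
\end{assumption}

No moment of $(X'X)^{-1}$ is needed.

\subsection{Invertibility Assumption}

For $\tau\in\R^{m\times d}$ let $\phi(\tau)=\E\, e(\tau)$ and
\[
G(\tau,Z)=\E\big(D(X)e(\tau)\mid Z\big),\qquad H(\tau,Z)=\E\big(R\,e(\tau)\mid Z\big),\qquad
\M(\tau)=\E\big[G(\tau,Z)^*G(\tau,Z)\big].
\]

\begin{assumption}\label{a:inv}
There are a real matrix $B$ and a dense set $\mathcal T\subset\R^{m\times d}$ such that $BX$ has rank $d$ almost surely and, for all $\tau\in\mathcal T$, $\phi(\tau)\ne0$ and $\ker\M(\tau)\subset\ker(BL)$.
\end{assumption}

This is a condition on the distribution of $(X,Z)$ alone. Its \emph{strong form} is the case where $B=I$ and $\M(\tau)$ is invertible on $\mathcal T$. At $\tau=0$, invertibility is the usual IV rank condition for the regressors $D(X)$. Under a tail condition, this one frequency is all that needs checking.

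\begin{result}\label{r:rank}
Suppose $X$ has an exponential moment and has rank $d$ almost surely. If $\M(0)$ is invertible, Assumption \ref{a:inv} holds in its strong form. Moreover:
\begin{itemize}
\item[(i)] For $d=1$, $\M(0)$ is invertible if and only if $\Var[\E(X\mid Z)]$ has rank at least two.
\item[(ii)] For any $d$, let Assumptions \ref{a:cf} and \ref{a:mom} hold with $S=Z\Pi$. Here the support of $Z\in\R^{m\times d}$ has nonempty interior, and the random $d\times d$ matrix $\Pi$ is independent of $Z$. If for each $k\le d$ the matrix of expected $k\times k$ minors of $\Pi$ exists and is invertible, then $\M(0)$ is invertible.
\end{itemize}
\end{result}

Condition (i) can hold with three values of $Z$. An example is a binary $z_{it}$ that switches on in period 2, in period 3, or never. The matrix $B$ covers some designs in which the instrument moves the regressor path in a single direction.

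\begin{result}\label{r:factor}
Let $d=1$ and let Assumptions \ref{a:cf} and \ref{a:mom} hold with $S=sC$, for a constant vector $C\neq0$ and a latent scalar $s$. Suppose $V$ has a density, $s$ and $V$ have exponential moments, and $\E(s\mid Z)$ is not constant. Then Assumption \ref{a:inv} holds with $B=I-CC'/C'C$.
\end{result}

\subsection{Example: Sequential Exogeneity}

With predetermined regressors and unrestricted feedback, the APE is generally not identified (Chamberlain, 2022; Lee, 2026). Laage identifies it when the regressor follows an autoregression common to all units, so that its innovations can be recovered. We can give the autoregression its own fixed effect,
\begin{equation}\label{eq:ar}
x_{i,t+1}=\xi_i+\rho x_{it}+\eta_{i,t+1},
\end{equation}
with $\rho$ unknown and $(\xi_i,x_{i1},\mu_i,\alpha_i)$ arbitrarily dependent.

\begin{corollary}\label{c:ar}
Let $d=1$, $T\ge3$, and let (\ref{eq:model}) and (\ref{eq:ar}) hold. Suppose $\eta=(\eta_{i2},\dots,\eta_{iT})$ has a density and is independent of $(\xi_i,x_{i1})$, and $\E(\epsilon_{it}\mid\xi_i,x_{i1},\eta)$ is a function of $\eta$ for each $t$. Suppose $(\xi_i,x_{i1},\eta)$ has an exponential moment, $\E\epsilon_{it}^2<\infty$ and $\E|\mu_i|<\infty$. If $\E(x_{i2}-x_{i1}\mid x_{i1})$ is not constant, then $\E(\mu_i)$ is identified.
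\end{corollary}

The last condition is relevance of the instrument of Anderson and Hsiao (1982). No external instrument is used.

\section{Identification Results}\label{sec:id}

\subsection{Main Result}

\begin{result}\label{r:main}
Let Assumptions \ref{a:cf} and \ref{a:mom} hold. For each $\tau$ with $\phi_V(\tau)\ne0$, equation (\ref{eq:cf}) holds, and there is a nonrandom $\theta(\tau)$ with $L\theta(\tau)=\gamma(\tau)$ and
\begin{equation}\label{eq:iv}
\E\Big[\big\{R-D(X)\theta(\tau)\big\}\,e(\tau)\;\Big|\;Z\Big]=0 .
\end{equation}
If Assumption \ref{a:inv} also holds, then $\E(\mu\mid X,Z)$ and $\E(\mu)$ are identified by
\begin{align}
\E\big(BUe(\tau)\mid Z\big)&=BL\,\M(\tau)^+\,\E\big[G(\tau,Z)^*H(\tau,Z)\big]\;\E\big(e(\tau)\mid Z\big),\qquad\tau\in\mathcal T,\label{eq:step1}\\
\E(\mu\mid X,Z)&=(BX)^+\big\{\E(BY\mid X,Z)-\E(BU\mid X,Z)\big\}.\label{eq:step2}
\end{align}
\end{result}

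The average is over the whole population, including units that do not respond to the instrument.

\subsection{Identifying the Distribution of $\mu_i$}

Higher moments require no more periods and no more instrument variation than the mean.

\begin{result}\label{r:dist}
Suppose $(V,U)\indep(Z,S,\mu)$, all moments of $(S,V,U)$ are finite, and $\mu$ has an exponential moment. If Assumption \ref{a:inv} holds in its strong form, the joint distribution of $(\mu,X,Z)$ is identified.
\end{result}

The proof is an induction. Once the moments of order below $k$ are known, the moments of order $k$ solve a new instance of the problem in Result \ref{r:main}, with the same matrix $\M(\tau)$. Thus three periods and a three-valued instrument can identify the distribution of a scalar slope, although the distributions of $S$ and $V$ remain unknown.

\subsection{What Cannot Be Relaxed}

\begin{result}\label{r:neg}
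Let $d=1$. In each of the following cases there is a structure satisfying Assumptions \ref{a:cf} and \ref{a:mom}, with $X$ Gaussian given $Z$, at which $\E(\mu)$ is not identified. This remains true if $\E(U)=0$ is imposed.
\begin{itemize}
\item[(i)] $T\ge3$ is arbitrary, $Z$ is binary, and $\E(X\mid Z=0)\ne\E(X\mid Z=1)$.
\item[(ii)] $T=2$ and $Z$ has any given finite number of values.
\item[(iii)] $T$ and $Z$ are arbitrary, and $\E(X\mid Z)$ is any given bounded function. The model is enlarged to $X=S+\lambda V$ with a random scale $\lambda>0$, and $(S,\lambda)$ replaces $S$ in Assumption \ref{a:cf}.
\end{itemize}
\end{result}

Part (iii) separates two kinds of first-stage heterogeneity. The response to the instrument can be left free. If the response to the shock is freed as well, no amount of instrument variation guarantees identification.

\subsection{Heterogeneous Responses to the Shock}

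A random scale can be allowed when the response to the instrument is linear. Let $Z\in\R^m$ stack the differences of a scalar instrument, and let
\begin{equation}\label{eq:scale}
Y=X\mu+U,\qquad X=\pi Z+\lambda V .
\end{equation}

\begin{result}\label{r:scale}
Let $d=1$, $T\ge4$, and let (\ref{eq:scale}) hold with $V\indep(Z,\pi,\lambda)$ and $\E(U\mid Z,\pi,\lambda,V)=g(V)$. Suppose that:
\begin{itemize}
\item[(a)] $\pi$ and $\lambda$ are positive and bounded, $\E\|U\|^2<\infty$ and $\E|\mu|<\infty$;
\item[(b)] $V$ has a density and an exponential moment, and $\PP(\tau'V>0)>0$ for all $\tau\neq0$;
\item[(c)] $Z$ has a density that is positive on an open set $O$ and zero elsewhere.
\end{itemize}
Then $\E(\mu\mid X,Z)$ and $\E(\mu)$ are identified.
\end{result}

The dependence among $(\mu,\pi,\lambda,Z)$ is unrestricted. As an example, consider a producer with log output $\alpha_i+\mu_ix_{it}+\omega_{it}$ and log cost $w_{it}+(1+\kappa_i)x_{it}$, where $w_{it}$ is an observed cost shifter. Suppose the producer knows $(\alpha_i,\mu_i,\kappa_i,\omega_{it})$, and $1+\kappa_i-\mu_i$ is positive and bounded away from zero. Profit maximization gives
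\[
x_{it}=\xi_i+\frac{\omega_{it}-w_{it}}{1+\kappa_i-\mu_i}
\]
for a constant $\xi_i$. This is (\ref{eq:scale}) with instrument $-w_{it}$, and $\omega_{it}$ need not be Markov.

\section{Estimation}\label{sec:est}

\subsection{Definition of the estimator}

We return to (\ref{eq:diff}). Units with nearly singular $X'X$ make the APE irregular even under exogeneity (Graham and Powell, 2012). We therefore estimate
\[
\mu_w=\E[w(X)\mu]\,/\,\E[w(X)]
\]
for a bounded weight $w\ge0$ with $\E w(X)>0$. We require a real $d\times m$ matrix function $\psi$ and an integrable $\Psi$ such that
\[
\psi(x)x=w(x)I,\qquad \psi(x)=\int\Psi(\tau)e^{\ii\ip{\tau}{x}}\,d\tau .
\]
In the leading case, which we call \emph{smooth trimming}, $w$ is infinitely differentiable with compact support in the matrices of rank $d$, and $\psi(x)=w(x)(x'x)^{-1}x'$. Then $\Psi$ decays faster than any power. If $X$ has rank $d$ almost surely, $\mu_w\to\E(\mu)$ as $w$ increases to one.

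Choose a bounded vector of instruments $q_i=q(Z_i)$, such as the indicators of the values of a discrete $Z$. Define
\[
\hat\phi(\tau)=\frac1n\sum_ie_i(\tau),\qquad
\hat G(\tau)=\frac1n\sum_i\big(q_i\otimes D(X_i)\big)e_i(\tau),\qquad
\hat H(\tau)=\frac1n\sum_i(q_i\otimes R_i)\,e_i(\tau).
\]
The estimator is
\[
\hat\theta=\big(\hat G^*\hat G+n^{-1}I\big)^{-1}\hat G^*\hat H,\qquad
\hat\mu_w=\frac{n^{-1}\sum_i\psi(X_i)Y_i-\Real\int\Psi(\tau)L\hat\theta(\tau)\hat\phi(\tau)\,d\tau}{n^{-1}\sum_iw(X_i)} .
\]

\subsection{Asymptotic normality}

Let $G_q(\tau)=\E\hat G(\tau)$ and $\Lambda(\tau)=\phi(\tau)L\,G_q(\tau)^+$.

\begin{assumption}\label{a:est}
$\E\|R\|^2$ and $\E\|\mu\|^2$ are finite. $G_q(\tau)$ has full column rank for almost all $\tau$ with $\Psi(\tau)\ne0$, and
\[
\int\|\Psi(\tau)\|\,\big(1+\|\Lambda(\tau)\|\big)\big(1+\|\theta(\tau)\|\big)\,d\tau<\infty .
\]
\end{assumption}

\begin{result}\label{r:clt}
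Under Assumptions \ref{a:cf}, \ref{a:mom} and \ref{a:est},
\[
\sqrt n(\hat\mu_w-\mu_w)=\frac1{\sqrt n}\sum_i\frac{\psi(X_i)Y_i-w(X_i)\mu_w-\Real\zeta_i}{\E w(X)}+o_{\PP}(1),
\]
where
\[
\zeta_i=\int\Psi(\tau)\Big[\gamma(\tau)+\Lambda(\tau)\big\{q_i\otimes\big(R_i-D(X_i)\theta(\tau)\big)\big\}\Big]e_i(\tau)\,d\tau .
\]
The summands are i.i.d.\ with mean zero and a finite variance $\Omega$, so the limit distribution is $\mathcal N(0,\Omega)$. Wherever $G_q(\tau)$ has full column rank, $\Lambda(\tau)$ depends only on the distribution of $(Z,S)$.
\end{result}

The last statement explains the rate. Deconvolving a Gaussian shock is generally possible only at a logarithmic rate (Fan, 1991). Here $\phi_V$ makes $\gamma(\tau)$ hard to estimate at high frequencies, but it shrinks the contribution of those frequencies to $\mu_w$ by the same factor.

\begin{result}\label{r:ex}
Let Assumptions \ref{a:cf} and \ref{a:mom} hold, with $\E\|R\|^2$ and $\E\|\mu\|^2$ finite. Assumption \ref{a:est} holds in each of the following cases.
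\begin{itemize}
\item[(i)] $G_q(0)$ has full column rank and $w(x)=|k(x)|^2\det(x'x)$, where the Fourier transform of $k$ is smooth and supported in a small enough ball around zero.
\item[(ii)] $d=1$, $T=3$, and $w$ is any smooth trimming weight. $Z$ takes the three values $(0,0)'$, $(1,0)'$, $(0,1)'$, and $q$ lists their indicators. $S=\pi Z$, where $\pi$ has a gamma distribution given $Z$, with parameters that may depend on $Z$. The pair $(V,U)$ is jointly Gaussian.
\end{itemize}
\end{result}

\begin{note}
Assumption \ref{a:est} does restrict first-stage heterogeneity. If $\pi$ is normal in (ii), $\Lambda$ grows faster than any power and the proof of (ii) no longer applies. The weights in (i) remain available under their rank condition.
\end{note}

\section{Conclusion}

A short CRC panel with time-varying endogeneity does not need recoverable control variables. With an additive independent first-stage shock, each unit can respond to the instruments in its own way, and the APE and the slope distribution remain identified under a rank condition on observables. We have not derived the efficiency bound or the best rate for the untrimmed APE. An estimator for the random-scale model of Result \ref{r:scale} also remains to be found.

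\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Anderson, T. W. and C. Hsiao (1982). Formulation and estimation of dynamic models using panel data. \emph{Journal of Econometrics} 18.

Arellano, M. and S. Bonhomme (2012). Identifying distributional characteristics in random coefficients panel data models. \emph{Review of Economic Studies} 79.

Arellano, M. and S. Bonhomme (2016). Nonlinear panel data estimation via quantile regressions. \emph{Econometrics Journal} 19.

Bonhomme, S. and U. Sauder (2011). Recovering distributions in difference-in-differences models: a comparison of selective and comprehensive schooling. \emph{Review of Economics and Statistics} 93.

Botosaru, I. and J. L. Powell (2026). Correlated random coefficient distributions in linear panel models. arXiv:2605.21367.

Chamberlain, G. (1992). Efficiency bounds for semiparametric regression. \emph{Econometrica} 60.

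Chamberlain, G. (2022). Feedback in panel data models. \emph{Journal of Econometrics} 226.

Evdokimov, K. (2010). Identification and estimation of a nonparametric panel data model with unobserved heterogeneity. Working paper.

Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. \emph{Annals of Statistics} 19.

Fern\'andez-Val, I. and J. Lee (2013). Panel data models with nonadditive unobserved heterogeneity: estimation and inference. \emph{Quantitative Economics} 4.

Graham, B. S. and J. L. Powell (2012). Identification and estimation of average partial effects in ``irregular'' correlated random coefficient panel data models. \emph{Econometrica} 80.

Han, S. and H. Kaido (2024). Set-valued control functions. arXiv:2403.00347.

Hoderlein, S., H. Holzmann and A. Meister (2017). The triangular model with random coefficients. \emph{Journal of Econometrics} 201.

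Imbens, G. W. (2007). Nonadditive models with endogenous regressors. In \emph{Advances in Economics and Econometrics, Ninth World Congress}, Vol.\ III.

Imbens, G. W. and W. K. Newey (2009). Identification and estimation of triangular simultaneous equations models without additivity. \emph{Econometrica} 77.

Kasy, M. (2011). Identification in triangular systems using control functions. \emph{Econometric Theory} 27.

Laage, L. (2024). A correlated random coefficient panel model with time-varying endogeneity. \emph{Journal of Econometrics} 242. We refer to the June 2022 version, arXiv:2003.09367.

Lee, W. (2026). Identification and estimation of dynamic random coefficient models. arXiv:2505.01600.

Li, M. (2026). Identification and estimation in a time-varying endogenous random coefficient panel data model. arXiv:2110.00982.

Masten, M. A. (2018). Random coefficients on endogenous variables in simultaneous equations models. \emph{Review of Economic Studies} 85.

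Masten, M. A. and A. Torgovitsky (2016). Identification of instrumental variable correlated random coefficients models. \emph{Review of Economics and Statistics} 98.

Neumann, M. H. (1997). On the effect of estimating the error density in nonparametric deconvolution. \emph{Journal of Nonparametric Statistics} 7.

Newey, W. K., J. L. Powell and F. Vella (1999). Nonparametric estimation of triangular simultaneous equations models. \emph{Econometrica} 67.

Schennach, S. M. (2007). Instrumental variable estimation of nonlinear errors-in-variables models. \emph{Econometrica} 75.

Severini, T. A. and G. Tripathi (2012). Efficiency bounds for estimating linear functionals of nonparametric regression models with endogenous regressors. \emph{Journal of Econometrics} 170.

Tang, X. and P. Yu (2026). Estimation of random-coefficient dynamic panel data models with a fixed $T$. arXiv:2608.23988.

\endgroup

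\appendix

\section{A Factorization Lemma}

By multilinearity, $(s+v)^J=\sum_{K\subset J}\sigma_{KJ}\,s^K\wedge v^{J\setminus K}$, with signs $\sigma_{KJ}=\pm1$ and $\sigma_{JJ}=1$. Define the matrix $P(v)$ by
\[
(P(v)\theta)_K=\sum_{J\supset K}\sigma_{KJ}\,v^{J\setminus K}\wedge\theta_J .
\]
Its entries are polynomials of degree at most $d$. When subsets are ordered by size, it is block triangular with identity blocks on the diagonal. By construction,
\begin{equation}\label{eq:translate}
D(s+v)=D(s)P(v),\qquad LP(v)=L .
\end{equation}

\begin{lemma}\label{l:fact}
Let Assumptions \ref{a:cf} and \ref{a:mom} hold, and define
\[
G_S(\tau,Z)=\E\big(D(S)e^{\ii\ip{\tau}{S}}\mid Z\big),\quad
\bar P(\tau)=\E\big(P(V)e^{\ii\ip{\tau}{V}}\big),\quad
\bar u(\tau)=\E\big(P(V)L'Ue^{\ii\ip{\tau}{V}}\big).
\]
Then $G=G_S\bar P$, $H=G_S\bar u$ and $L\bar P=\phi_VL$. The matrix $\bar P(\tau)$ is invertible if and only if $\phi_V(\tau)\ne0$.
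\end{lemma}

\begin{proof}
The expectations exist by Assumption \ref{a:mom} and the Cauchy--Schwarz inequality. By (\ref{eq:translate}),
\[
D(X)e(\tau)=\big[D(S)e^{\ii\ip{\tau}{S}}\big]\big[P(V)e^{\ii\ip{\tau}{V}}\big].
\]
Since $V\indep(Z,S)$, this gives $G=G_S\bar P$. For $H$, multiply on the right by $L'U$, replace $U$ with $g(V)$ by conditioning on $(Z,S,V)$, and factor in the same way. The identity $L\bar P=\phi_VL$ follows from (\ref{eq:translate}). Finally, $\bar P$ is block triangular with diagonal blocks $\phi_VI$.
\end{proof}

\section{Proofs of Results in Section \ref{sec:assn}}

\begin{proof}[Proof of Result \ref{r:rank}]
Let $X$ and $\tilde X$ be i.i.d.\ given $Z$. Then
\[
\M(\tau)=\E\big[D(\tilde X)'D(X)e^{\ii\ip{\tau}{X-\tilde X}}\big].
\]
By the exponential moment, $\M$ and $\phi$ extend holomorphically to a strip around $\R^{m\times d}$. So $\phi\det\M$ is real analytic. It is nonzero at $\tau=0$, hence almost everywhere. This proves the first claim. Note that $\M(\tau)\theta=0$ if and only if $G(\tau,Z)\theta=0$ almost surely.

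(i) We have $G(0,Z)\theta=\theta_\emptyset+\E(X\mid Z)\wedge L\theta$. It vanishes almost surely if and only if
\[
\theta_\emptyset=-\E(X)\wedge L\theta\quad\text{and}\quad[\E(X\mid Z)-\E(X)]\wedge L\theta=0\ \text{ a.s.}
\]
A nonzero solution exists exactly when $\E(X\mid Z)-\E(X)$ lies in a subspace of dimension at most one.

(ii) By Lemma \ref{l:fact} it suffices to show that $G_S(0,Z)\theta=0$ almost surely implies $\theta=0$. By the Cauchy--Binet formula,
\[
G_S(0,z)\theta=\sum_Kz^K\wedge\eta_K,\qquad \eta_K=\sum_{|J|=|K|}\E(\det\Pi_{KJ})\,\theta_J ,
\]
with $\eta_\emptyset=\theta_\emptyset$. This polynomial in $z$ vanishes on an open set, hence identically. Its terms have different degrees in the columns of $z$, so each term vanishes. Suppose $\eta_K$ has a nonzero coordinate, indexed by a set of $d+1-|K|$ rows. Since $m\ge d+1$, we can take the columns of $z$ in $K$ to be distinct standard basis vectors outside that set. Then $z^K\wedge\eta_K\neq0$, a contradiction. So every $\eta_K$ is zero, and invertibility of the matrices of expected minors gives $\theta=0$.
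\end{proof}

\begin{proof}[Proof of Result \ref{r:factor}]
Since $V$ has a density and $m\ge2$, $BX=BV\ne0$ almost surely. Let $\chi_j(u,Z)=\E(s^je^{\ii us}\mid Z)$ for $j=0,1$. The Gram determinant of these two functions of $Z$ is real analytic in $u$, by the argument in the previous proof. At $u=0$ it equals $\Var[\E(s\mid Z)]>0$. The function $\phi$ is also real analytic. Hence for almost all $\tau$, $\phi(\tau)\neq0$ and the functions $\chi_0(\tau'C,\cdot)$ and $\chi_1(\tau'C,\cdot)$ are linearly independent.

Fix such a $\tau$ and let $\theta\in\ker\M(\tau)$. By Lemma \ref{l:fact},
\[
\chi_0(\tau'C,Z)\,(\bar P\theta)_\emptyset+\chi_1(\tau'C,Z)\,\phi_V(\tau)\,C\wedge L\theta=0\quad\text{a.s.}
\]
Since $\phi(\tau)\ne0$ implies $\phi_V(\tau)\neq0$, we get $C\wedge L\theta=0$. This means $BL\theta=0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:ar}]
Put $Z=x_{i1}$, $s=\xi_i+(\rho-1)x_{i1}$ and $C=(1,\rho,\dots,\rho^{m-1})'$. Then $X=sC+V$, where $V_1=\eta_{i2}$ and $V_t=\rho V_{t-1}+\eta_{i,t+1}-\eta_{it}$ for $t\ge2$. So $V$ is an invertible linear function of $\eta$, it has a density, and Assumptions \ref{a:cf} and \ref{a:mom} hold. Also $\E(s\mid Z)=\E(x_{i2}-x_{i1}\mid x_{i1})-\E(\eta_{i2})$ is not constant. Results \ref{r:factor} and \ref{r:main} give the claim.
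\end{proof}

\section{Proofs of Results in Section \ref{sec:id}}

We use the following fact repeatedly. If $W$ is integrable, the values of $\E(We(\tau)\mid Z)$ on a dense set of $\tau$, together with the distribution of $(X,Z)$, determine $\E(W\mid X,Z)$. To see this, take a countable dense subset. For almost every $z$, its values determine by continuity the Fourier transform of the finite signed measure $\E(W1\{X\in\cdot\}\mid Z=z)$. They therefore determine the measure, and its density with respect to the law of $X$ given $Z=z$.

\begin{proof}[Proof of Result \ref{r:main}]
Let $\phi_V(\tau)\ne0$. By Assumption \ref{a:cf},
\[
\E(Ue(\tau)\mid Z)=\E\big(Ue^{\ii\ip{\tau}{V}}\big)\,\E\big(e^{\ii\ip{\tau}{S}}\mid Z\big),\qquad
\E(e(\tau)\mid Z)=\phi_V(\tau)\,\E\big(e^{\ii\ip{\tau}{S}}\mid Z\big).
\]
This gives (\ref{eq:cf}). Set $\theta=\bar P^{-1}\bar u$. By Lemma \ref{l:fact}, $H=G_S\bar u=G\theta$, which is (\ref{eq:iv}). Also $L\bar P^{-1}=L/\phi_V$, and $L\bar u=\E(Ue^{\ii\ip{\tau}{V}})$ because $LP(V)L'=I$. Hence $L\theta=\gamma$.

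Now let $\tau\in\mathcal T$. Since $\phi(\tau)\ne0$, we have $\phi_V(\tau)\neq0$ in every structure that generates the data. From $H=G\theta$ we get $\E(G^*H)=\M\theta$. The vector $\M^+\M\theta-\theta$ lies in $\ker\M\subset\ker(BL)$. Therefore
\[
BL\M^+\E(G^*H)=BL\theta=B\gamma ,
\]
and (\ref{eq:cf}) gives (\ref{eq:step1}). The right side of (\ref{eq:step1}) depends only on the observed distribution, so $\E(BU\mid X,Z)$ is identified.

Finally, $\E(\|Y\|\mid X,Z)$ is finite almost surely, and
\[
\E(BY\mid X,Z)=BX\,\E(\mu\mid X,Z)+\E(BU\mid X,Z).
\]
As $BX$ has rank $d$, (\ref{eq:step2}) follows. Taking expectations gives $\E(\mu)$.
\end{proof}

\begin{proof}[Proof of Result \ref{r:dist}]
For a monomial $b$, let $\gamma_b(\tau)=\E(b(U)e^{\ii\ip{\tau}{V}})/\phi_V(\tau)$. By independence, for monomials $a,b$ and $\tau\in\mathcal T$,
\begin{equation}\label{eq:mixed}
\E\big(a(\mu)b(U)e(\tau)\mid Z\big)=\gamma_b(\tau)\,\E\big(a(\mu)e(\tau)\mid Z\big).
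\end{equation}
We show by induction on $k$ that $\E(a(\mu)\mid X,Z)$, and $\gamma_b$ on $\mathcal T$, are identified for all monomials of degree at most $k$. The case $k=0$ is trivial.

Assume the claim for $k-1$. For $c\in\R^m$ define
\[
\mu^c=\mu\,(c'X\mu)^{k-1},\qquad U^c=U\,(c'U)^{k-1},\qquad Y^c=X\mu^c+U^c .
\]
Expand $Y(c'Y)^{k-1}$ using $Y=X\mu+U$. The terms of degree $k$ in $\mu$ and those of degree $k$ in $U$ sum to $Y^c$. Every other term is a known polynomial in $X$ times some $a(\mu)b(U)$, with $a$ and $b$ of degree at most $k-1$. Its mean given $(X,Z)$ is identified by (\ref{eq:mixed}) and the induction hypothesis. Since $Y(c'Y)^{k-1}$ is observed, $\E(Y^c\mid X,Z)$ is identified.

The variables $(Z,S,V,U^c,\mu^c)$ satisfy Assumptions \ref{a:cf} and \ref{a:mom}. The proof of Result \ref{r:main} uses the outcome only through its mean given $(X,Z)$. Applied to $Y^c$ with $B=I$, it identifies
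\[
\E(\mu^c\mid X,Z)\qquad\text{and}\qquad \E\big(U^ce^{\ii\ip{\tau}{V}}\big)/\phi_V(\tau),\quad\tau\in\mathcal T .
\]
Let $c$ run over a countable dense set. Then $X'c$ runs over a dense subset of $\R^d$, because $X$ has rank $d$. The two displayed objects are polynomials in $X'c$ and in $c$ respectively. Their coefficients give all monomials of degree $k$, which completes the induction.

The law of $\mu$ given $(X,Z)$ has an exponential moment almost surely, so it is determined by its moments.
\end{proof}

\begin{proof}[Proof of Result \ref{r:neg}]
We set $\alpha_i$ and all first-period variables to zero, so that levels carry no extra information. Let $V\sim\mathcal N(0,I)$, with density $\varphi$.

Parts (i) and (ii) share a construction. In the baseline structure, $\mu=0$ and $Y=U\sim\mathcal N(0,I)$ is independent of $(Z,S,V)$. Suppose there are a bounded $g$ and an integrable scalar $b(X,Z)$ with
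\begin{equation}\label{eq:null}
\E g(V)=0,\qquad \E\big(g(V)\mid X,Z\big)=X\,b(X,Z),\qquad \E b\ne0 .
\end{equation}
Then $r=g(V)-Xb$ is bounded and $\E(r\mid X,Z)=0$. Let $\kappa$ be the mean absolute value of a standard normal variable. Keep the law of $(Z,S,V)$, and draw $Y$ given $(Z,S,V)$ from the density
\[
\varphi(y)\big[1+(c/\kappa)\operatorname{sign}(y)'r\big].
\]
Here the sign is taken coordinatewise, and $c>0$ is small enough to make the density positive. Given $(X,Z)$, $Y$ is still $\mathcal N(0,I)$, so the observed distribution is unchanged. Also $\E(Y\mid Z,S,V)=cr$. Put $\tilde\mu=-cb$ and $\tilde U=Y+cXb$. Then $Y=X\tilde\mu+\tilde U$ and $\E(\tilde U\mid Z,S,V)=cg(V)$. This structure satisfies Assumptions \ref{a:cf} and \ref{a:mom}, with $\E\tilde U=0$ and $\E\tilde\mu\ne0$. It remains to find $g$ and $b$.

(i) Fix $\Delta\ne0$ and let $n_k$ be the density of $\mathcal N(k\Delta,kI/4)$. Let $S=0$ when $Z=0$, and let $S$ have density $n_1$ when $Z=1$. Take
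\[
g(v)=v\,[2n_1(v)-n_2(v)]/\varphi(v).
\]
It is bounded and $\E g(V)=2\Delta-2\Delta=0$. For $Z=0$ we have $b=(2n_1-n_2)/\varphi$, with conditional mean $1$. For $Z=1$, exchangeability of $k+1$ independent draws from $n_1$ gives
\[
\int v\,n_k(v)\,n_1(x-v)\,dv=\frac{k}{k+1}\,x\,n_{k+1}(x).
\]
So $b=(n_2-\tfrac23n_3)/(\varphi*n_1)$, with conditional mean $1/3$. Thus (\ref{eq:null}) holds.

(ii) Let $S=Z$ be scalar with finite support. Choose a nondegenerate compact interval $\mathcal I$ that does not meet the support of $-Z$. On $\mathcal I$ the function $f(v)=\E[1/(v+Z)]$ is strictly decreasing. Take
\[
g(v)=\big[f(v)-\E(f(V)\mid V\in\mathcal I)\big]1\{v\in\mathcal I\},\qquad b=g(X-Z)/X .
\]
Both are bounded, $\E g(V)=0$, and $\E b=\PP(V\in\mathcal I)\Var(f(V)\mid V\in\mathcal I)>0$.

(iii) Let $\bar s$ be the given bounded function. In the baseline, $\lambda=1$, $\mu=0$, $S\mid Z\sim\mathcal N(\bar s(Z),I)$ and $U=V+W$, with $W\sim\mathcal N(0,I)$ independent of the rest. Since $\bar s$ is bounded, the density of $S$ given $Z$ is at least $p$ times the $\mathcal N(0,I/2)$ density for some constant $p\in(0,1)$. So the population contains a subgroup of probability $p$, with membership independent of $(Z,V,W)$, in which $S\sim\mathcal N(0,I/2)$ independently of $Z$. In that subgroup, given $Z$,
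\begin{equation}\label{eq:sub}
X\sim\mathcal N\big(0,\tfrac32I\big),\qquad Y\mid X\sim\mathcal N\big(\tfrac23X,\tfrac43I\big).
\end{equation}
Fix $\ell\in(0,1)$. In this subgroup only, change the structure to
\[
\lambda=\ell,\qquad S\sim\mathcal N\big(0,(\tfrac32-\ell^2)I\big),\qquad \mu=\tfrac23(1-\ell),\qquad W\sim\mathcal N\big(0,(\tfrac13+\tfrac23\ell^2)I\big),
\]
keeping $U=V+W$ and keeping $Z,S,V,W$ independent. There $V\mid X\sim\mathcal N(\tfrac23\ell X,(1-\tfrac23\ell^2)I)$, so (\ref{eq:sub}) still holds. In the whole population, $V\indep(Z,S,\lambda)$ and $\E(U\mid Z,S,\lambda,V)=V$. The APE is now $\tfrac23p(1-\ell)\neq0$.
\end{proof}

\begin{proof}[Proof of Result \ref{r:scale}]
Take two structures that satisfy the conditions and generate the same data, and mark the second with a tilde. Let $O_0\subset O\setminus\{0\}$ be a set of full measure in $O$ on which the conditional laws of $(Y,X)$ given $Z=z$ agree and the assumptions hold conditionally. With the convention $u_+^0=1\{u>0\}$, define
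\[
a_{jk}(z)=\E(\pi^j\lambda^k\mid Z=z)>0,\qquad \nu_k(\tau)=\E(\tau'V)_+^k,\qquad \eta_k(\tau)=\E\big[U(\tau'V)^k\big].
\]
By (b), $\nu_k$ is positive and continuous on $\{\tau\neq0\}$.

\emph{Step 1: there are constants $c_k>0$ with $\tilde a_{jk}=c_ka_{jk}$ on $O_0$ for all $j,k$.}
For $z\in O_0$ and nonzero $\tau\perp z$ we have $\tau'X=\lambda\tau'V$, so
\begin{equation}\label{eq:binom}
\E\big[(z'X)^j(\tau'X)_+^k\mid Z=z\big]=\sum_{l=0}^j\binom jl\|z\|^{2(j-l)}a_{j-l,k+l}(z)\,\E\big[(z'V)^l(\tau'V)_+^k\big].
\end{equation}
With $j=0$ this gives $\tilde a_{0k}(z)/a_{0k}(z)=\nu_k(\tau)/\tilde\nu_k(\tau)$. Since $m\ge3$, any two points of $O_0$ have a common orthogonal direction. The ratio is therefore a constant $c_k$.

Let $\mathcal U$ be the set of nonzero $\tau$ orthogonal to some point of $O\setminus\{0\}$. It is open, and the vectors orthogonal to some point of $O_0$ are dense in it. By continuity, $\nu_k=c_k\tilde\nu_k$ on $\mathcal U$. Now differentiate $\nu_{k+l}=c_{k+l}\tilde\nu_{k+l}$ in the direction $z$, $l$ times. Differentiation under the expectation is valid because $V$ has a density and all moments. We obtain
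\[
\E\big[(z'V)^l(\tau'V)_+^k\big]=c_{k+l}\,\tilde\E\big[(z'V)^l(\tau'V)_+^k\big],\qquad\tau\in\mathcal U .
\]
Proceed by induction on $j$, for all $k$ at once. The terms with $l\ge1$ in (\ref{eq:binom}) agree across the two structures. So the terms with $l=0$ agree, which gives $\tilde a_{jk}=c_ka_{jk}$.

\emph{Step 2: $\E[U(\tau'X)^N\mid Z=z]$ is the same in both structures for every $N\ge0$.}
Let $\delta_k=c_k\tilde\eta_k-\eta_k$. By Step 1, the difference between the two structures is
\[
F_N(\tau,z)=\sum_{k=0}^N\binom Nk(\tau'z)^{N-k}a_{N-k,k}(z)\,\delta_k(\tau).
\]
For a vector field $F(\tau)$, let $\nabla\wedge F$ have coordinates $\partial_jF^{(l)}-\partial_lF^{(j)}$, $j<l$. Since $X\wedge U=X\wedge Y$,
\[
\nabla\wedge\E\big[U(\tau'X)^N\mid Z=z\big]=N\,\E\big[(X\wedge Y)(\tau'X)^{N-1}\mid Z=z\big]
\]
is observed for $N\ge1$. Hence $\nabla\wedge F_N=0$, which is also trivially true for $N=0$.

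Suppose some $\delta_k$ is not identically zero, and take the smallest such $k$. The case $N=k$ gives $\nabla\wedge\delta_k=0$. The case $N=k+1$ then gives
\[
(k+1)\,\frac{a_{1k}(z)}{a_{0,k+1}(z)}\;z\wedge\delta_k(\tau)=-\nabla\wedge\delta_{k+1}(\tau),\qquad z\in O_0 .
\]
Fix $\tau$ with $\delta_k(\tau)\neq0$. The right side does not depend on $z$, so the points $[a_{1k}(z)/a_{0,k+1}(z)]\,z$ all lie on one line. The scalar factors are positive, so $O_0$ lies in a subspace of dimension at most two. This is impossible since $m\ge3$. Thus every $\delta_k$ is zero, and so is every $F_N$.

\emph{Step 3.} Given $Z=z$, $X$ has an exponential moment and $U$ is square integrable. So $\tau\mapsto\E(Ue(\tau)\mid Z=z)$ is real analytic, and by Step 2 its Taylor coefficients at zero are identified. This identifies $\E(U\mid X,Z)$. Since $X\ne0$ almost surely, (\ref{eq:step2}) with $B=I$ completes the proof.
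\end{proof}

\section{Proofs of Results in Section \ref{sec:est}}

\begin{proof}[Proof of Result \ref{r:clt}]
Fix $\tau$ at which $G_q$ has full column rank, and omit it from the notation. Let $G_{qS}=\E[q(Z)\otimes G_S(\tau,Z)]$ and $\phi_S=\E e^{\ii\ip{\tau}{S}}$. By Lemma \ref{l:fact}, $G_q=G_{qS}\bar P$. So $\bar P$ is invertible, $\phi_V\ne0$, $\theta$ is well defined, and $G_q^+=\bar P^{-1}G_{qS}^+$. Therefore
\begin{equation}\label{eq:cancel}
\Lambda=\phi_S\phi_V\,L\bar P^{-1}G_{qS}^+=\phi_S\,LG_{qS}^+ ,
\end{equation}
which proves the last claim.

\emph{Linearization at one frequency.} Let $\delta=\hat\theta-\theta$ and $\hat u=\hat H-\hat G\theta$. By (\ref{eq:iv}), $\hat u$ is an average of i.i.d.\ terms with mean zero. Since $\Lambda G_q=\phi L$,
\begin{align*}
\hat\phi L\hat\theta-\phi\gamma&=(\hat\phi-\phi)\gamma+\Lambda\hat u+r_n,\\
r_n&=(\hat\phi-\phi)L\delta-\Lambda(\hat G-G_q)\delta+\Lambda(\hat G\delta-\hat u).
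\end{align*}
Moreover,
\[
\delta=\big(\hat G^*\hat G+n^{-1}I\big)^{-1}\big(\hat G^*\hat u-\theta/n\big)=G_q^+\hat u+o_{\PP}(n^{-1/2}).
\]
As $\Lambda G_qG_q^+=\Lambda$, it follows that $\sqrt n\,r_n\to0$ in probability.

\emph{A bound valid at all frequencies.} The vector $\hat\theta$ minimizes $\|\hat H-\hat G\vartheta\|^2+\|\vartheta\|^2/n$ over $\vartheta$. Let $N_n=\sqrt n\|\hat u\|+\|\theta\|$. Comparing the minimum with the value at $\theta$ gives
\[
\sqrt n\,\|\hat G\delta-\hat u\|\le N_n,\qquad\|\hat\theta\|\le N_n,\qquad\|\delta\|\le2N_n .
\]
Hence
\[
\sqrt n\|r_n\|\le N_n\Big[2\sqrt n\,|\hat\phi-\phi|+\|\Lambda\|\big(2\sqrt n\,\|\hat G-G_q\|+1\big)\Big].
\]
Since $|e_i(\tau)|=1$, the second moments of $\sqrt n|\hat\phi-\phi|$, $\sqrt n\|\hat G-G_q\|$ and $N_n/(1+\|\theta\|)$ are bounded uniformly in $n$ and $\tau$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:dom}
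\E\sqrt n\|r_n\|\le C\,(1+\|\Lambda\|)(1+\|\theta\|),
\end{equation}
with $C$ independent of $n$ and $\tau$.

Squared norms of normalized sums of centered i.i.d.\ vectors with finite variance are uniformly integrable. So for fixed $\tau$, $\sqrt n\|r_n\|$ is uniformly integrable, and $\E\sqrt n\|r_n\|\to0$. By (\ref{eq:dom}), Assumption \ref{a:est} and dominated convergence,
\[
\E\int\|\Psi\|\,\sqrt n\|r_n\|\,d\tau\to0 .
\]

\emph{Conclusion.} We have shown that
\[
\int\Psi L\hat\theta\,\hat\phi\,d\tau=\int\Psi\,(\hat\phi\gamma+\Lambda\hat u)\,d\tau+o_{\PP}(n^{-1/2})=\frac1n\sum_i\zeta_i+o_{\PP}(n^{-1/2}).
\]
Minkowski's inequality and Assumption \ref{a:est} give $\E\|\zeta_i\|^2<\infty$. By (\ref{eq:iv}), (\ref{eq:cf}) and Fubini's theorem,
\[
\E\zeta_i=\int\Psi\gamma\phi\,d\tau=\E[\psi(X)U].
\]
Also $\psi(X)Y=w(X)\mu+\psi(X)U$ is square integrable, since $w$ and $\psi$ are bounded. So $\psi(X_i)Y_i-w(X_i)\mu_w-\Real\zeta_i$ has mean zero and finite variance. Its sample mean equals $(\hat\mu_w-\mu_w)\,n^{-1}\sum_iw(X_i)+o_{\PP}(n^{-1/2})$. The central limit theorem and Slutsky's lemma finish the proof.
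\end{proof}

\begin{proof}[Proof of Result \ref{r:ex}]
(i) By continuity, $G_q$ has full column rank on a closed ball around zero. On that ball $\Lambda$ and $\theta=G_q^+\E\hat H$ are bounded. Take $\psi(x)=|k(x)|^2\operatorname{adj}(x'x)\,x'$. It is a Schwartz function with $\psi(x)x=w(x)I$. If the Fourier transform of $k$ is supported in the ball of half the radius, then $\Psi$ is supported in the ball.

(ii) For Gaussian $(V,U)$, direct calculation gives
\[
\gamma(\tau)=\E U+\ii\Cov(U,V)\tau,\qquad \theta_\emptyset(\tau)=\Cov(V_1,U_2)-\Cov(V_2,U_1).
\]
So $\theta$ grows at most linearly. Let $p_0,p_1,p_2>0$ be the probabilities of the three values of $Z$. Let $\chi_1,\chi_2$ be the characteristic functions of $\pi$ given the last two values. In the coordinates $(\theta_\emptyset,\gamma_1,\gamma_2)$,
\[
G_{qS}(\tau)=\begin{pmatrix}p_0&0&0\\ p_1\chi_1(\tau_1)&0&-\ii p_1\chi_1'(\tau_1)\\ p_2\chi_2(\tau_2)&\ii p_2\chi_2'(\tau_2)&0\end{pmatrix}.
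\]
For a gamma law with shape $a$ and scale $b$, $|\chi'(u)|=ab\,(1+b^2u^2)^{-(a+1)/2}$. So $G_{qS}$ is invertible everywhere, and its inverse grows at most polynomially. Since $\phi_V$ has no zeros, $G_q$ is invertible everywhere too. By (\ref{eq:cancel}), $\Lambda$ grows at most polynomially. As $\Psi$ decays faster than any power, the integral in Assumption \ref{a:est} is finite.
\end{proof}

\end{document}
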